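# A SHORT PROOF THAT THREE RELAXATIONS OF 0-1 QUADRATIC PROGRAMMING GIVE THE SAME BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poljak and Wolkowicz showed that three upper bounds for unconstrained ±1 quadratic maximization coincide. The bounds are obtained by optimizing a diagonal shift in a concave problem over a box, in a problem over a sphere, and in the largest eigenvalue of a bordered matrix. We prove their theorem, with attainment of the bounds, by a single cycle of inequalities. Two steps of the cycle are immediate. The other two are explicit changes of the shift, each verified with one null vector. The proof uses no duality theorem, no subdifferentials and no optimality conditions for trust region subproblems.

**Key words:** binary quadratic programming, diagonal shifts, box relaxation, sphere relaxation, eigenvalue bounds.

**AMS Subject Classification:** Primary: 90C09, 90C20; Secondary: 90C22, 90C27.

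## 1 INTRODUCTION

Let $n\ge1$, let $Q$ be a real symmetric $n\times n$ matrix, and let $c\in\mathbb R^n$. We are interested in upper bounds for

$$(P)\qquad \mu^*:=\max\ q(x):=x^tQx+c^tx,\qquad x\in F:=\{-1,1\}^n. \tag{1.1}$$

An affine change of variables turns $(P)$ into the unconstrained 0-1 quadratic program. Adding $\sum_i v_i(1-x_i^2)$ to $q$ has no effect on $F$, but it does affect the maximum over a larger set. One can therefore enlarge $F$ and then look for the best shift $v$. Poljak and Wolkowicz [11] studied the bounds obtained in this way from

- the box, using only shifts that make the objective concave ($B_1$);
- the sphere through $F$ ($B_2$);
- the sphere in one more dimension, after homogenization, which gives an eigenvalue problem ($B_3$).

Their main theorem is that $B_1=B_2=B_3$ for all $Q$ and $c$. They also showed that the homogenized box bound $B_4$ has the same value.

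The proof in [11] computes subdifferentials, combines several maximizers on the sphere by Carathéodory's theorem, and builds a semidefinite multiplier from them. It also uses the trust region optimality conditions and eigenvalue interlacing. The simplest proof known to us is the later one of Poljak, Rendl and Wolkowicz [10]; see also [9]. It identifies each bound with the Lagrangian dual of $(P)$ by dualizing the constraints that remain. That argument is brief once one has strong duality for concave programs and for the nonconvex trust region subproblem, see e.g. [12].

We show that neither duality theorem is needed. It is enough to prove

$$B_1\le B_2\le B_3\le B_4\le B_1, \tag{1.2}$$

and for this no relaxed problem has to be dualized. We need only convert a shift for one relaxation into a shift that is at least as good for the next. The tools are compactness, the sign of a derivative at a maximum on an interval, and the Rayleigh quotient formula for the largest eigenvalue. The two conversions that require an argument have precedents, which we discuss after each proof. Our contribution is to arrange them in a cycle that gives the whole theorem.

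Section 2 passes from the box to the bordered matrix, and Section 3 from the sphere to the box. Section 4 closes the cycle and proves the main result, Theorem 4.1. No result from the literature cited above is used in the proofs.

### 1.1 Preliminaries

We keep the names of the functions and bounds from [11], and quote its results by their numbers in the 1993 report. The all-ones vector of any dimension is $e$. For a vector $g$, $\operatorname{diag}(g)$ is the corresponding diagonal matrix and $|g|$ is the vector of absolute values. We write $M\preceq0$ if the symmetric matrix $M$ is negative semidefinite. Inequalities between vectors are coordinatewise.

For $v\in\mathbb R^n$, let

$$Q_v:=Q-\operatorname{diag}(v),\qquad q_v(x):=x^tQ_vx+c^tx+v^te=q(x)+\sum_{i=1}^n v_i(1-x_i^2).$$

Vectors in $\mathbb R^{n+1}$ are indexed from $0$. For $u=(u_0,v)\in\mathbb R^{n+1}$, let

$$Q^c_u:=\begin{bmatrix}-u_0&\frac12c^t\\[2pt] \frac12c&Q_v\end{bmatrix},\qquad q^c_u(y):=y^tQ^c_uy+u^te .$$

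Direct substitution gives

$$q_{v+\lambda e}(x)=q_v(x)\quad\text{if }\|x\|^2=n,\ \lambda\in\mathbb R, \tag{1.3}$$

$$q^c_{(u_0,v)}(1,x)=q_v(x)\quad\text{for all }x\in\mathbb R^n. \tag{1.4}$$

We define the bounds as infima. Theorem 4.1 shows that they are minima.

## 2 BOUND 1 - The Box

The first relaxation and its bound are

$$f_1(v):=\max_{-e\le x\le e}q_v(x),\qquad B_1:=\inf_{Q_v\preceq0}f_1(v). \tag{2.1}$$

Since $F$ lies in the box and $q_v=q$ on $F$, we have $\mu^*\le B_1$.

**Lemma 2.1** *If $Q_v\preceq0$, then there is a $u\in\mathbb R^{n+1}$ with $Q^c_u\preceq0$ and $u^te=f_1(v)$.*

**Proof:** Let $x$ maximize $q_v$ over the box, and let $g:=Q_vx+\frac12c$ be half the gradient at $x$. If $g_i>0$ then $x_i=1$, since otherwise a small increase in $x_i$ would increase $q_v$. In the same way, $g_i<0$ forces $x_i=-1$. Thus $g_ix_i=|g_i|$ and $|g_i|x_i=g_i$ for every $i$. Put

$$u:=\left(\tfrac12c^tx,\ v+|g|\right). \tag{2.2}$$

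Then

$$u^te=\tfrac12c^tx+v^te+g^tx=q_v(x)=f_1(v),\qquad 
Q^c_u\begin{pmatrix}1\\x\end{pmatrix}=\begin{pmatrix}0\\ g-\operatorname{diag}(|g|)x\end{pmatrix}=0 .$$

Every $y\in\mathbb R^{n+1}$ can be written as $y_0(1,x)+(0,z)$. The first term is in the null space of $Q^c_u$, so

$$y^tQ^c_uy=z^tQ_vz-\sum_i|g_i|z_i^2\le0. \qquad\square$$

The bound $B_1$ is due to Körner [8]. The numbers $|g_i|$ are the Karush-Kuhn-Tucker multipliers of the constraints $x_i^2\le1$, so the lemma is an explicit form of the duality step for the box in [10]. Choosing a diagonal so that a given ±1 vector becomes an eigenvector is a familiar way to certify that an eigenvalue bound is exact, see e.g. [1, 3]. Here the vector may be fractional. Making $(1,x)$ an eigenvector of a bordered matrix is also the idea of [11, Theorem 4.1], where $x$ is a maximizer on the sphere.

## 3 BOUND 2 - The Sphere

The second relaxation and its bound are

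$$f_2(v):=\max_{\|x\|^2=n}q_v(x),\qquad B_2:=\inf_{v\in\mathbb R^n}f_2(v). \tag{3.1}$$

By (1.3), $f_2(v+\lambda e)=f_2(v)$. Hence the normalization $v^te=0$ used in [11] affects neither the value of $B_2$ nor its attainment.

**Lemma 3.1** *Let $v\in\mathbb R^n$ and $w:=v+\lambda_{\max}(Q_v)e$. Then $Q_w\preceq0$ and $f_1(w)\le f_2(v)$.*

**Proof:** The matrix $Q_w=Q_v-\lambda_{\max}(Q_v)I$ is negative semidefinite and has a null vector $d\ne0$. Choose the sign of $d$ so that $c^td\ge0$. Any $x$ in the box has $\|x\|^2\le n$, so $\|x+sd\|^2=n$ for some $s\ge0$. Using $Q_wd=0$ and then (1.3), we get

$$q_w(x)\le q_w(x)+s\,c^td=q_w(x+sd)=q_v(x+sd)\le f_2(v). \qquad\square$$

The shift by an extreme eigenvalue goes back to Hammer and Rubin [5]. Fortin and Wolkowicz [4] use it to reformulate the trust region subproblem as a convex program. The move along a null vector to the sphere is the argument of Ho-Nguyen and Kılınç-Karzan [7, Theorem 4]; see also the treatment of the hard case in [6]. We apply it to points of the box. The lemma never solves the problem on the sphere, and its shift is in general not the Lagrange multiplier of that problem (see Example 4.1).

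## 4 BOUND 3 - The Bordered Matrix

The two homogenized relaxations and their bounds are

$$f_3(u):=\max_{\|y\|^2=n+1}q^c_u(y)=(n+1)\lambda_{\max}(Q^c_u)+u^te,\qquad B_3:=\inf_{u\in\mathbb R^{n+1}}f_3(u), \tag{4.1}$$

$$f_4(u):=\max_{-e\le y\le e}q^c_u(y),\qquad B_4:=\inf_{Q^c_u\preceq0}f_4(u). \tag{4.2}$$

Again $f_3(u+\lambda e)=f_3(u)$, so one may require $u^te=0$ in (4.1).

**Theorem 4.1** (Poljak and Wolkowicz [11]) *For every real symmetric $Q$ and every $c\in\mathbb R^n$,*

$$\mu^*\le B_1=B_2=B_3=B_4,$$

*and all four infima are attained.*

**Proof:** We already know that $\mu^*\le B_1$. We check the four inequalities in (1.2).

1. $B_1\le B_2$ by Lemma 3.1.
2. If $\|x\|^2=n$ then $\|(1,x)\|^2=n+1$. So (1.4) gives $f_2(v)\le f_3(u_0,v)$, and $B_2\le B_3$.
3. If $Q^c_u\preceq0$, then $q^c_u(y)\le u^te$ for all $y$, with equality at $y=0$. So $f_3(u)\le u^te=f_4(u)$, and $B_3\le B_4$.
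4. $B_4\le B_1$ by Lemma 2.1, since $f_4(u)=u^te$ when $Q^c_u\preceq0$.

For attainment, note that $\{u:Q^c_u\preceq0\}$ is closed and nonempty. Its elements satisfy $u_0\ge0$ and $u_i\ge Q_{ii}$ for $i\ge1$. The function $u^te$ therefore has compact sublevel sets on it, and some $u=(u_0,v)$ attains $B_4$. With $w$ as in Lemma 3.1,

$$B_1\le f_1(w)\le f_2(v)\le f_3(u)\le f_4(u)=B_4=B_1 .$$

Thus $w$, $v$ and $u$ attain $B_1$, $B_2$ and $B_3$, respectively. $\square$

A direct proof of attainment for $B_3$, by coercivity, is given in [2].

The next corollary is not needed for the theorem. It recovers the identification with the Lagrangian dual from [10], and the passage from optimal shifts for $B_2$ to optimal shifts for $B_1$ from [11, Corollary 3.1].

**Corollary 4.1**

1. *The common bound equals $B_0:=\inf_v\sup_{x\in\mathbb R^n}q_v(x)$.*
2. *Suppose that $f_2(v)=B_2$. Then $v+\lambda e$ attains $B_1$ for $\lambda=\lambda_{\max}(Q_v)$. The same holds if $\lambda$ is a trust region multiplier, i.e. if $Q_{v+\lambda e}\preceq0$ and $2Q_{v+\lambda e}x=-c$ for some $x$ with $\|x\|^2=n$.*

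**Proof:** 1. If $q_v$ is bounded above on $\mathbb R^n$, then $Q_v\preceq0$ and $f_1(v)\le\sup q_v$. So $B_1\le B_0$. If $Q^c_u\preceq0$ with $u=(u_0,v)$, then (1.4) gives $\sup q_v\le u^te$. So $B_0\le B_4$.

2. The first claim follows from Lemma 3.1 and $B_1=B_2$. In the second, $x$ is a stationary point of the concave function $q_{v+\lambda e}$, and hence a global maximizer. By (1.3),

$$B_1\le f_1(v+\lambda e)\le q_{v+\lambda e}(x)=q_v(x)\le f_2(v)=B_1. \qquad\square$$

**Example 4.1** *Let $n=2$, $Q=0$ and $c=(2,0)$, so that $\mu^*=2$. Start from $v=0$. Then $f_2(0)=2\sqrt2$, and the trust region multiplier is $1/\sqrt2$. Lemma 3.1 uses the shift $\lambda_{\max}(Q)=0$ instead, and gives $f_1(0)=2<f_2(0)$.*

*Now apply Lemma 2.1 with the maximizer $x=(1,0)$. We find $g=(1,0)$, $u=(1,1,0)$ and $q^c_u(y)=2-(y_0-y_1)^2$. Hence $f_4(u)=f_3(u)=2$. Deleting $u_0$ leaves the shift $(1,0)$, for which $f_2=2$. So one trip around the cycle can strictly improve a shift that is not optimal.*

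## 5 CONCLUSION

The equality of the box, sphere and eigenvalue bounds for the unconstrained problem $(P)$ follows from two elementary observations. A concave quadratic with a singular Hessian is affine along a null direction, so its values on the box are dominated by its values on the circumscribed sphere. A maximizer on the box determines, through (2.2), a shift of the same value that makes the bordered matrix negative semidefinite. Because the inequalities form a cycle, their converses need no separate proof, and this is what removes trust region duality from the argument.

The steps are also constructive. An optimal shift for any one of the four bounds yields optimal shifts for the others, at the cost of at most one largest eigenvalue and one concave maximization over the box.
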